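\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cM}{{\mathcal M}}

\title{Optimal Aggregation of Density Matrices\\ and of Their Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ copies of a quantum system in an unknown state $\rho$ and $M$ candidate $m\times m$ density matrices, we construct an estimator whose risk in quantum relative entropy exceeds that of the best candidate by at most $C\log(M)\log(2n\min(M,m))/n$. The leading constant is one, and nothing is assumed about $\rho$ or the candidates. For a convex model of dimension $k$, the remainder is $Ck\log(n+1)/n$ for every $m$. Minimax lower bounds show that the classical rate $\log(M)/n$ is not attainable. They determine, up to constants and in a wide range of parameters, the optimal rates of model selection, sparse and convex aggregation of quantum states. The candidates can also be whole estimation procedures that use mutually incompatible measurements. One procedure then performs almost as well as the best of them, at an additive cost of the same type. Sharp oracle inequalities in relative entropy for low rank models and for Gibbs states follow.
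\end{abstract}

\section{Introduction}

{\it The subject of this paper is sharp oracle inequalities in quantum relative entropy. Such bounds show that a state can be estimated almost as well as by the best member of a given family of states, or of estimation methods, when no member of the family is assumed to be correct.}

Denote by ${\mathbb H}_m$ the space of $m\times m$ Hermitian matrices and by $\cS_m:=\{S\in{\mathbb H}_m:S\succcurlyeq0,\ \tr(S)=1\}$ the set of {\it density matrices}. In {\it quantum state tomography}, one measures $n$ systems, each prepared in an unknown state $\rho\in\cS_m$, and reports an estimate of $\rho$. The loss considered here is the quantum relative entropy $K(\rho\|S):=\tr(\rho(\log\rho-\log S))$.

\citet{KX}, building on \citet{Kol}, proved two kinds of upper bounds for least squares with von Neumann entropy penalization. The first is a {\it sharp oracle inequality} in the Hilbert--Schmidt norm. It compares the estimator, for arbitrary $\rho$, with every low rank oracle, and the approximation error of the oracle enters with constant one. The second is a bound in relative entropy in terms of the rank $r$ of $\rho$ itself. For Pauli measurements, it is of order $rm/\sqrt n$ up to logarithms. These results raise the question of whether sharp oracle inequalities hold in relative entropy, for which families of oracles, and with what remainder when the statistician is free to choose the measurement.

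For probability distributions there is a general answer. If the matrices $S_1,\dots,S_M$ commute, the progressive mixture rule of \citet{Cat04} and \citet{Yang}, applied in a common eigenbasis, satisfies
\begin{equation}\label{classical}
\E_\rho K(\rho\|\hat\rho)\le\min_{1\le j\le M}K(\rho\|S_j)+\frac{\log M}{n+1}.
\end{equation}
This inequality is a basic tool of adaptive density estimation, since the $S_j$ can be the outputs of $M$ competing methods, all computed from one half of the data. In the quantum setting there are two obstacles. The losses $-\log S_j$ are noncommuting observables, so the likelihoods of the candidates cannot be observed together. Also, competing methods generally require different measurements, so there is no common set of data from which their outputs could be computed.

We show that (\ref{classical}) is false for density matrices, even up to a constant factor in the remainder, and that it should be replaced by
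\begin{equation}\label{quantum}
\E_\rho K(\rho\|\tilde\rho)\le\min_{1\le j\le M}K(\rho\|S_j)+C\,\frac{\log M\,\log\bigl(2n(M\wedge m)\bigr)}{n}.
\end{equation}
We also show that estimators based on incompatible measurements can be aggregated at a cost of the same type, without dividing the copies among them.

\subsection{Assumptions}

A {\it positive operator valued measure (POVM)} on a finite-dimensional Hilbert space, with outcomes in $\cS_m$, is a countably additive map $F$ from the Borel subsets of $\cS_m$ to positive semi-definite operators such that $F(\cS_m)=I$.

\begin{assump}[Measurement model]\label{model}
An estimator $\hat\rho$ based on $n$ copies is given by a POVM $F$ on $({\mathbb C}^m)^{\otimes n}$, and ${\mathbb P}_\rho\{\hat\rho\in\cB\}=\tr(\rho^{\otimes n}F(\cB))$.
\end{assump}

This assumption is in force throughout. It covers randomized, adaptive and collective measurements followed by arbitrary processing of the outcomes. In particular, it covers all estimators based on Pauli measurements. A {\it procedure} is a sequence of estimators $\hat\rho_l$, $l\ge1$, where $\hat\rho_l$ is based on $l$ copies. A fixed density matrix is a procedure that ignores the copies.

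\begin{assump}[Domination]\label{dom}
For some known $\tau\in\cS_m$ and $\Gamma\ge1$, all the estimators to be aggregated take values in $\cD:=\{S\in\cS_m:S\preccurlyeq\Gamma\tau\}$.
\end{assump}

Assumption \ref{dom} is not a restriction, since it always holds with $\tau=I/m$ and $\Gamma=m$. Its purpose is to give bounds that do not depend on $m$. For instance, for mixtures of $S_1,\dots,S_M$ it holds with $\tau=M^{-1}\sum_jS_j$ and $\Gamma=M$.

\subsection{Preliminaries and Notations}

We write $\langle A,B\rangle=\tr(AB)$ for Hermitian matrices and use the same brackets for the inner product of vectors. The Schatten norms are $\|\cdot\|_p$, the Euclidean norm is $\|\cdot\|$, and the eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. The support of $S\succcurlyeq0$ is its range. The letters $C,c$ stand for positive absolute constants, and $\lesssim$, $\asymp$ denote relations up to such constants. A subscript indicates a parameter on which the constants may depend.

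For $A\succ0$ and $x\ge0$, put $A_x:=A+xI$. Then
\begin{equation}\label{logint}
\log B-\log A=\int_0^\infty(A_x^{-1}-B_x^{-1})\,dx,\qquad A,B\succ0.
\end{equation}
The derivative of the logarithm at $A$ is the linear map
\[
\cT_A(H):=\int_0^\infty A_x^{-1}HA_x^{-1}\,dx.
\]
It preserves positive semi-definiteness, and $\cT_A(A)=I$.

\subsection{Estimation Methods}\label{methods}

We may suppose that $\tau\succ0$. Indeed, if the support of $\rho$ is not contained in that of $\tau$, then every $S\in\cD$ has infinite loss and our upper bounds are vacuous. Otherwise, one compresses all measurements to the tensor powers of the support of $\tau$, carries out the construction there, and outputs $\tau$ on the orthogonal complement.

Fix $n$ and set
\begin{equation}\label{par}
\delta:=\frac1{n+1},\qquad L:=\log\bigl(\Gamma(n+1)^2\bigr)>1,\qquad
\cD_\delta:=\{S\in\cS_m:\delta\tau\preccurlyeq S\preccurlyeq\Gamma\tau\}.
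\end{equation}
The set $\cD_\delta$ is convex and compact, and it contains $\tau$. Our estimators start at $\tau$ and improve it in a number of {\it steps}, each of which uses fresh copies.

A step is specified by the current estimate $A\in\cD_\delta$, a weight $\gamma\in(0,1/2]$, an integer $t\ge0$, and a POVM $F$ on $p\ge0$ copies with outcomes in $\cD_\delta$. The POVM $F$ plays the role of a prior, and for $p=0$ it is just a probability measure. For $S\in\cD_\delta$, let
\begin{equation}\label{Z}
\eta:=\frac{\gamma}{2L},\qquad B(S):=\gamma A+(1-\gamma)S,\qquad Z(S):=I+\eta\bigl(\log B(S)-\log A\bigr).
\end{equation}
Since $B(S)\succcurlyeq\gamma A$ and $\gamma\log(1/\gamma)\le1$, operator monotonicity of the logarithm gives $Z(S)\succcurlyeq I/2$. Define the following operators on $p+t$ copies:
\begin{equation}\label{W}
W_t:=\int F(dS)\otimes Z(S)^{\otimes t},\qquad
E_t(\cB):=\cT_{W_t}\biggl(\int_{\cB}F(dS)\otimes Z(S)^{\otimes t}\biggr).
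\end{equation}
Then $W_0=I$, $W_t\succ0$, and $E_t$ is a POVM. The step consists of measuring $E_t$, with outcome $\hat S_t$, and replacing $A$ by $B(\hat S_t)\in\cD_\delta$. All these objects depend continuously on $A$, so a finite sequence of steps defines an estimator in the sense of Assumption \ref{model}.

Several parts of this construction are known. Measurements of the form $\cT_W(\cdot)$ were introduced by \citet{BT} for channel coding. Weights of the form $\prod_i(1+\eta x_i)$ come from \citet{CMS}. Moving along a segment towards one candidate is the idea of the greedy method of \citet{LB} and of the star method of \citet{Aud}. Stages of geometrically growing length are common in stochastic optimization \citep{HK}. The feature that allows us to combine incompatible procedures is that the prior $F$ is operator valued. The measurements that make up $F$ enter (\ref{W}) as operators and are not performed separately.

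\subsection{Distances between Density Matrices}

As usual, $K(\rho\|S)=+\infty$ unless the support of $\rho$ is contained in that of $S$. Relative entropy dominates the squared Bures distance and $\frac12\|\rho-S\|_1^2$, so upper bounds on it control those distances too. It is nonnegative and convex in $S$, and
\[
K(\rho\|S)=-\cE(\rho)-\langle\rho,\log S\rangle,
\]
where $\cE(\rho):=-\tr(\rho\log\rho)$ is the von Neumann entropy \citep[see][]{NC}. Operator monotonicity of the logarithm, with a passage to the limit when $S$ is singular, gives
\begin{equation}\label{mono}
S\preccurlyeq aS'\quad\Longrightarrow\quad K(\rho\|S')\le K(\rho\|S)+\log a.
\end{equation}
In particular, for $S\in\cD$, the matrix $(1-\delta)S+\delta\tau$ lies in $\cD_\delta$ and
\begin{equation}\label{smooth}
K\bigl(\rho\|(1-\delta)S+\delta\tau\bigr)\le K(\rho\|S)+\frac1n,\qquad K(\rho\|\tau)\le K(\rho\|S)+\log\Gamma.
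\end{equation}

\subsection{Matrix Inequalities for the Logarithm}

For $A,B\succ0$, expanding the product shows that
\begin{equation}\label{inv}
A^{-1}-2B^{-1}+B^{-1}AB^{-1}=(A^{-1}-B^{-1})A(A^{-1}-B^{-1})\succcurlyeq0.
\end{equation}
We need two standard forms of the operator concavity of the logarithm \citep[see][]{Bha}.

\begin{lemma}\label{logfacts}
(i) For $A,B\succ0$, we have $\log B\preccurlyeq\log A+\cT_A(B-A)$.

(ii) If $F$ is a POVM and $Y$ is a continuous function on its compact set of outcomes with positive definite values, then
\[
\log\int F(dS)\otimes Y(S)\succcurlyeq\int F(dS)\otimes\log Y(S).
\]
\end{lemma}

To obtain (i), apply (\ref{inv}) to the pair $(B_x,A_x)$. This gives $A_x^{-1}-B_x^{-1}\preccurlyeq A_x^{-1}(B-A)A_x^{-1}$, and one integrates over $x$. To obtain (ii), integrate the positive semi-definite block matrix $\bigl(\begin{smallmatrix}Y_x&I\\I&Y_x^{-1}\end{smallmatrix}\bigr)$ against $F$ and take the Schur complement. This gives $\int F\otimes Y_x^{-1}\succcurlyeq(\int F\otimes Y+xI)^{-1}$, and (\ref{logint}) completes the argument.

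Section \ref{lowersec} contains the minimax lower bounds. Section \ref{procsec} proves the oracle inequality for aggregation of procedures, which includes (\ref{quantum}). Section \ref{convsec} treats convex models. Section \ref{optsec} combines these results to find the optimal rates of aggregation, and applies them to low rank models and Gibbs states.

\section{Minimax Lower Bounds}\label{lowersec}

For a dictionary $S_1,\dots,S_M\in\cS_m$ and $1\le s\le M$, let $\cC_s$ be the set of mixtures of at most $s$ of its elements, and put
\[
h(s,M):=s\log_2\frac{2M}{s}.
\]
Competing with the best element of $\cC_s$ is called {\it model selection aggregation} for $s=1$ and {\it convex aggregation} for $s=M$ \citep{Nem,Tsy}. The intermediate, sparse, problem was studied in regression by \citet{Lou}. In regression, the rate is $h(s,M)/n$ as long as $h(s,M)\lesssim\sqrt n$.

For restricted measurements, it is known that nearly pure states are hard to estimate in relative entropy. Lower bounds of order $n^{-1/2}$ for Pauli measurements were proved by \citet{KX} and \citet{FBK}. The next theorem applies to all measurements. It exhibits an extra logarithmic factor, even when $\rho$ belongs to the model. The proof uses a hypercube, as in Assouad's method, and the fact that the posterior mean is the Bayes estimator in relative entropy \citep{TK}.

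\begin{theorem}\label{lower}
Let $M\ge2$, $1\le s\le M$ and $h(s,M)\le m\wedge n$. There is a dictionary of $M$ rank one matrices in $\cS_m$ such that
\[
\inf_{\hat\rho}\sup_{\rho\in\cC_s}\E_\rho K(\rho\|\hat\rho)\ge c\,\frac{h(s,M)}{n}\log\frac{2n}{s},
\]
where the infimum is over all estimators based on $n$ copies. For $s=1$, the right hand side is at least $c\log M\log n/n$.
\end{theorem}

\begin{proof}
Suppose first that $s\le M/2$ and let $d:=\lfloor\log_2(M/s)\rfloor\ge1$. Then $s2^d\le M$ and $s(d+1)\le h(s,M)\le3sd$. Put
\[
\kappa:=\frac{sd}{256n}\le\frac1{256},\qquad
\psi(w):=\Bigl(\sqrt{1-\kappa},\ \sqrt{\kappa/d}\;w\Bigr)\in{\mathbb C}^{d+1},\quad w\in\{-1,1\}^d.
\]
Choose $s$ mutually orthogonal copies of ${\mathbb C}^{d+1}$ in ${\mathbb C}^m$, called blocks. The dictionary consists of the projectors $\psi(w)\psi(w)^*$ in each of the blocks, completed arbitrarily to $M$ rank one elements. For $\omega=(\omega_1,\dots,\omega_s)\in\{-1,1\}^{sd}$, let
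\[
\rho_\omega:=\frac1s\bigoplus_{j=1}^s\psi(\omega_j)\psi(\omega_j)^*\in\cC_s.
\]
Fix an estimator $\hat\rho$. Let $\omega$ be uniformly distributed and, given $\omega$, let $\hat\rho$ be computed from $n$ copies of $\rho_\omega$. In this proof, $\E$ refers to their joint distribution.

\begin{lemma}\label{odd}
If a bounded real function $g(\omega,y)$ changes sign when a given coordinate of $\omega$ is flipped, then $|\E g(\omega,\hat\rho)|\le\frac18\bigl(\E g^2(\omega,\hat\rho)\bigr)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\omega'$ be the flipped vector and let $\Psi_\omega:=s^{-1/2}\bigoplus_j\psi(\omega_j)$. The matrix $\rho_\omega$ is obtained from $\Psi_\omega\Psi_\omega^*$ by erasing the off-diagonal blocks, which is a quantum channel. Hence the law of $\hat\rho$ given $\omega$ is the law of the outcome of some POVM $\bar F$ in the pure state $\Psi_\omega^{\otimes n}$. Write $\bar F(dy)=e(y)\nu(dy)$ with $\nu:=\tr\bar F$ and $e(y)\succcurlyeq0$. The density of $\hat\rho$ given $\omega$ is $p_\omega(y)=\langle e(y)\Psi_\omega^{\otimes n},\Psi_\omega^{\otimes n}\rangle$. By the Cauchy--Schwarz inequality,
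\[
\int\sqrt{p_\omega p_{\omega'}}\,d\nu\ge\biggl|\int\langle e(y)\Psi_\omega^{\otimes n},\Psi_{\omega'}^{\otimes n}\rangle\,\nu(dy)\biggr|
=\Bigl(1-\frac{2\kappa}{sd}\Bigr)^n\ge1-\frac1{128}.
\]
Thus $\int(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2d\nu\le1/64$. Writing $\E_\omega$ for the average over $\omega$, we get
\[
|\E g|=\frac12\biggl|\E_\omega\int g\,(p_\omega-p_{\omega'})\,d\nu\biggr|
\le\frac1{16}\biggl(\E_\omega\int g^2\bigl(\sqrt{p_\omega}+\sqrt{p_{\omega'}}\bigr)^2d\nu\biggr)^{1/2}\le\frac18(\E g^2)^{1/2},
\]
since $g^2$ is invariant under the flip.
\end{proof}

We may assume that $\E K(\rho_\omega\|\hat\rho)<\infty$. The posterior mean is $\bar\rho:=\E(\rho_\omega|\hat\rho)=s^{-1}\bigoplus_j\bar\rho_j$, where $\bar\rho_j:=\E(\psi(\omega_j)\psi(\omega_j)^*|\hat\rho)$. Since $\cE(\rho_\omega)=\log s$ and $K(\bar\rho\|\hat\rho)\ge0$,
\begin{equation}\label{bayes}
\E K(\rho_\omega\|\hat\rho)=-\log s-\E\langle\bar\rho,\log\hat\rho\rangle\ge\E\,\cE(\bar\rho)-\log s=\frac1s\sum_{j=1}^s\E\,\cE(\bar\rho_j).
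\end{equation}
Fix $j$ and write $w:=\omega_j$. Let $\bar w$ and $\Sigma$ be the conditional mean and covariance matrix of $w$ given $\hat\rho$. Direct multiplication shows that
\[
\bar\rho_j=V\begin{pmatrix}1-\kappa&0\\0&\frac\kappa d\Sigma\end{pmatrix}V^*,\qquad
V:=\begin{pmatrix}1&0\\a&I\end{pmatrix},\qquad a:=\sqrt{\frac{\kappa}{d(1-\kappa)}}\;\bar w.
\]
We have $\|V-I\|_\infty=\|a\|\le1/4$, so $V^*V\succcurlyeq I/2$. Also $\frac\kappa d\lambda_1(\Sigma)\le\kappa\le1-\kappa$. The Courant--Fischer formula therefore gives $\lambda_{i+1}(\bar\rho_j)\ge\frac{\kappa}{2d}\lambda_i(\Sigma)$ for $i=1,\dots,d$. On the other hand, $\lambda_1(\bar\rho_j)\ge1-\kappa$ and $\tr(\bar\rho_j)=1$, so $\lambda_{i+1}(\bar\rho_j)\le\kappa/i$. It follows that
\begin{equation}\label{entropy}
\cE(\bar\rho_j)\ge\sum_{i>d/2}\lambda_{i+1}(\bar\rho_j)\log\frac i\kappa
\ge\frac{\kappa}{2d}\,\log\Bigl(\frac{d}{2\kappa}\Bigr)\sum_{i>d/2}\lambda_i(\Sigma).
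\end{equation}

It remains to show that the last sum is of order $d$ on average. It equals $\tr(Q\Sigma)$ for a real orthogonal projector $Q$ of rank $\lceil d/2\rceil$, which can be chosen as a measurable function of $\hat\rho$. Let $Q_0$ be the diagonal part of $Q$ and let $z:=(Q-Q_0)w-Q\bar w$. Then
\[
\E\,\tr(Q\Sigma)=\E\langle w,Q(w-\bar w)\rangle=\lceil d/2\rceil+\sum_{i=1}^d\E\,w_iz_i.
\]
For a fixed value of $\hat\rho$, the coordinate $z_i$ does not depend on $w_i$. Thus Lemma \ref{odd} applies to $w_iz_i$. Both $Q$ and $Q_0$ lie between $0$ and $I$, so $\|z\|\le2\sqrt d$, and
\[
\sum_{i=1}^d|\E\,w_iz_i|\le\frac18\sum_{i=1}^d(\E z_i^2)^{1/2}\le\frac18\sqrt d\,(\E\|z\|^2)^{1/2}\le\frac d4.
\]
Hence $\E\,\tr(Q\Sigma)\ge d/4$. Now (\ref{bayes}) and (\ref{entropy}) yield
\[
\E K(\rho_\omega\|\hat\rho)\ge\frac\kappa8\log\frac{d}{2\kappa}=\frac{sd}{2048\,n}\log\frac{128n}{s},
\]
which proves the theorem for $s\le M/2$.

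If $s>M/2$, then $M\le h(s,M)\le2M$. We use the same construction with $d=1$ and $s':=\lfloor M/2\rfloor$ blocks. This is possible because $2s'\le M\le m\wedge n$, and it suffices because $\cC_{s'}\subset\cC_s$ and $h(s,M)\le6s'$.
\end{proof}

\section{Aggregation in Relative Entropy: Optimality and Oracle Inequalities}

We now analyze the steps defined in Section \ref{methods}. We do this first for a prior made of the measurements to be aggregated, and then for the uniform prior on a convex set.

\subsection{Oracle Inequalities for Aggregation of Procedures}\label{procsec}

Selection among $M$ fixed states in the trace distance, with a leading constant larger than one, was studied by \citet{BO}. The earlier result closest to our method is Theorem A.2 of \citet{COPW}. It selects, among $M$ observables with spectrum in $[0,1]$, one whose mean is within $\sqrt{\log M/(2n)}$ of the largest, in expectation. Its proof locates a sample size at which one more copy adds little, and the telescoping sum below uses the same idea. Dimension-free methods of estimating all $M$ means, based on pretty good measurements, are studied by \citet{JHL} and \citet{GPSTW}. Selecting a state by comparing the means $\langle\rho,\log S_j\rangle$ leaves a remainder of order at least $n^{-1/2}$, and this is unavoidable for selectors even in the commutative case \citep{JRT}.

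Rates of order $1/n$ in relative entropy, up to logarithms, were obtained by \citet{FO} when $\rho$ is known to have rank at most $r$. To our knowledge, no sharp oracle inequality with such a rate was known for general noncommuting candidates. We also know of no earlier method of aggregating estimators that use incompatible measurements at a cost logarithmic in their number.

\begin{theorem}\label{main}
Let $(\hat\rho_{j,l})_{l\ge1}$, $j\in J$, be a finite or countable family of procedures satisfying Assumption \ref{dom}. Let $\pi_j>0$ with $\sum_j\pi_j\le1$, and let $\eps\in(0,1]$ and $n\ge1$. There is an estimator $\tilde\rho$ based on $n$ copies with the following property. Whenever $\rho\in\cS_m$, $j\in J$ and $b,v\in[0,\infty)$ satisfy
\begin{equation}\label{hyp}
\E_\rho K(\rho\|\hat\rho_{j,l})\le b+\frac vl,\qquad l=1,\dots,n,
\end{equation}
we have
\begin{equation}\label{oracle}
\E_\rho K(\rho\|\tilde\rho)\le b+(1+\eps)\frac vn+\frac{C}{\eps^3}\,\frac{\log(e/\pi_j)\,\log(2\Gamma n)}{n}.
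\end{equation}
In particular, for any $M\ge2$ and $S_1,\dots,S_M\in\cS_m$, there is an estimator satisfying (\ref{quantum}) for all $\rho\in\cS_m$.
\end{theorem}

The numbers $b$ and $v$ may depend on $\rho$, $j$ and $n$, and the estimator does not need to know them.

\begin{proof}
The proof rests on two lemmas about a single step, which will also be used in Section \ref{convsec}. The classical proof of (\ref{classical}) uses the exponential concavity of the logarithmic loss. The first lemma is a noncommutative substitute for it. The loss $L$ in this lemma involves neither the dimension nor the smallest eigenvalue of $\tau$.

\begin{lemma}\label{curv}
For all $A,S\in\cD_\delta$ and $\gamma\in(0,1/2]$, the matrix $Z(S)$ defined by (\ref{Z}) satisfies
\[
\frac1\eta\log Z(S)\succcurlyeq(1-\gamma)(\log S-\log A)-\frac1nI.
\]
\end{lemma}

\begin{proof}
Write $B:=B(S)$ and $R:=\Gamma/\delta$. Then $\gamma A\preccurlyeq B\preccurlyeq RA$ and, by (\ref{par}), $Re^{-L}\le1/n$. Put
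\[
X:=\log B-\log A,\qquad G:=\log B-\gamma\log A-(1-\gamma)\log S.
\]
We will show that
\begin{equation}\label{bern}
\eta X^2\preccurlyeq G+Re^{-L}I.
\end{equation}
This suffices. Indeed, $\eta X\succcurlyeq-I/2$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Hence $\eta^{-1}\log Z(S)\succcurlyeq X-\eta X^2\succcurlyeq X-G-I/n$, and $X-G=(1-\gamma)(\log S-\log A)$.

Let $D(x):=A_x^{-1}-B_x^{-1}$, so that $X=\int_0^\infty D(x)\,dx$. Apply (\ref{inv}) to the pairs $(A_x,B_x)$ and $(S_x,B_x)$, and add the results with weights $\gamma$ and $1-\gamma$. Since $\gamma A_x+(1-\gamma)S_x=B_x$, we get
\[
\gamma A_x^{-1}+(1-\gamma)S_x^{-1}-B_x^{-1}\succcurlyeq\gamma D(x)A_xD(x).
\]
By (\ref{logint}), the integral of the left hand side is $G$. Thus, for every vector $w$,
\begin{equation}\label{gap}
\int_0^\infty\|A_x^{1/2}D(x)w\|^2dx\le\frac1\gamma\langle Gw,w\rangle.
\end{equation}

Let $P(x)$ be the spectral projector of $A$ onto the eigenvalues $\lambda$ with $\lambda+x\le e^L\lambda$. For unit vectors $u,w$, we split
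\[
\langle Xw,u\rangle=\int_0^\infty\langle D(x)w,P(x)u\rangle\,dx+\int_0^\infty\langle D(x)w,(I-P(x))u\rangle\,dx=:T_1+T_2.
\]
For every $\lambda>0$,
\begin{equation}\label{three}
\int_0^{(e^L-1)\lambda}\frac{dx}{\lambda+x}=L,\qquad
\int_{(e^L-1)\lambda}^\infty\frac{\lambda\,dx}{(\lambda+x)^2}=e^{-L},\qquad
\int_0^\infty\frac{\lambda\,dx}{(\lambda+x)^2}=1.
\end{equation}
The first identity gives $\int_0^\infty\|A_x^{-1/2}P(x)u\|^2dx=L$. By (\ref{gap}) and the Cauchy--Schwarz inequality,
\[
|T_1|^2\le\frac L\gamma\langle Gw,w\rangle.
\]
To bound $T_2$, write
\[
D(x)=A_x^{-1}(B-A)B_x^{-1}=A_x^{-1}A^{1/2}\,H\,B^{1/2}B_x^{-1},\qquad H:=A^{-1/2}(B-A)B^{-1/2}.
\]
We have $HH^*=Y-2I+Y^{-1}$, where $Y:=A^{-1/2}BA^{-1/2}$ has spectrum in $[\gamma,R]$. Hence $\|H\|_\infty^2\le R\vee\gamma^{-1}\le R/\gamma$. The other two identities in (\ref{three}) now give
\[
|T_2|^2\le\|H\|_\infty^2\int_0^\infty\|A^{1/2}A_x^{-1}(I-P(x))u\|^2dx\int_0^\infty\|B^{1/2}B_x^{-1}w\|^2dx\le\frac R\gamma e^{-L}.
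\]
Taking the supremum over $u$, we obtain $\|Xw\|^2\le\frac{2L}\gamma\langle Gw,w\rangle+\frac{2R}\gamma e^{-L}$. Multiplying by $\eta=\gamma/(2L)$ and using $L\ge1$ yields (\ref{bern}).
\end{proof}

The second lemma relates the progress made in a step to the increments of
\[
\Phi_t:=\langle\rho^{\otimes(p+t)},\log W_t\rangle,\qquad\Phi_0=0.
\]

\begin{lemma}\label{incr}
For all $\rho\in\cS_m$ and $t\ge0$,
\[
\Phi_{t+1}-\Phi_t\le\eta\Bigl[K(\rho\|A)-\E_\rho K\bigl(\rho\|B(\hat S_t)\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
We have
\[
W_{t+1}-W_t\otimes I=\int F(dS)\otimes Z(S)^{\otimes t}\otimes(Z(S)-I).
\]
Also, $\cT_{W\otimes I}(H\otimes H')=\cT_W(H)\otimes H'$ by the definition of $\cT$. Lemma \ref{logfacts}(i) therefore gives
\[
\log W_{t+1}-(\log W_t)\otimes I\preccurlyeq\int E_t(dS)\otimes(Z(S)-I).
\]
Taking the inner product with $\rho^{\otimes(p+t+1)}$, we get $\Phi_{t+1}-\Phi_t\le\E_\rho\langle\rho,Z(\hat S_t)-I\rangle$. It remains to note that $\langle\rho,Z(S)-I\rangle=\eta[K(\rho\|A)-K(\rho\|B(S))]$.
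\end{proof}

We now construct $\tilde\rho$. Increasing the weights if necessary, assume that $\sum_j\pi_j=1$. Put $\theta:=\eps/8$ and $\gamma:=\theta^2$. Let $F_{j,p}$ be the POVM of the estimator $(1-\delta)\hat\rho_{j,p}+\delta\tau$. For integers $1\le p\le n$ and $l\ge1$, a {\it $(p,l)$-step} is the step with the prior
\[
F:=\sum_j\pi_jF_{j,p}
\]
and with $t$ drawn uniformly from $\{0,\dots,l-1\}$. It uses at most $p+l$ copies. Denote its input by $A$ and its output by $A'$. Summing the bounds of Lemma \ref{incr} over $t$, we get
\begin{equation}\label{up}
\Phi_l\le\eta l\bigl[K(\rho\|A)-\E_\rho K(\rho\|A')\bigr].
\end{equation}

Fix $\rho,j,b,v$ satisfying (\ref{hyp}). Since $W_l\succcurlyeq\pi_j\int F_{j,p}(dS)\otimes Z(S)^{\otimes l}$, operator monotonicity and Lemma \ref{logfacts}(ii) give
\[
\log W_l\succcurlyeq(\log\pi_j)I+\int F_{j,p}(dS)\otimes\log\bigl(Z(S)^{\otimes l}\bigr).
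\]
Note that no compatibility of $F_{j,p}$ with the other measurements is needed here. We take the inner product with $\rho^{\otimes(p+l)}$ and then use Lemma \ref{curv}, (\ref{smooth}) and (\ref{hyp}):
\begin{align*}
\Phi_l&\ge\log\pi_j+l\int\langle\rho,\log Z(S)\rangle\,\langle\rho^{\otimes p},F_{j,p}(dS)\rangle\\
&\ge\log\pi_j+\eta l\Bigl[(1-\gamma)\Bigl(K(\rho\|A)-b-\frac vp\Bigr)-\frac2n\Bigr].
\end{align*}
Together with (\ref{up}), this shows that, for every $A\in\cD_\delta$,
\begin{equation}\label{rec}
\E_\rho K(\rho\|A')\le\gamma K(\rho\|A)+(1-\gamma)\Bigl(b+\frac vp\Bigr)+\frac{\log(1/\pi_j)}{\eta l}+\frac2n.
\end{equation}

Let $n_i:=(1-\theta)\theta^in$ for $i\ge0$, and let $N\ge0$ be the smallest $i$ with $\theta n_i<1$. For $i<N$, put
\[
p_i:=\lfloor(1-\theta)n_i\rfloor\ge(1-2\theta)n_i,\qquad l_i:=\lfloor\theta n_i\rfloor\ge\frac{\theta n_i}2.
\]
Start with $A^{(N)}:=\tau$. For $i=N-1,\dots,0$, obtain $A^{(i)}$ from $A^{(i+1)}$ by a $(p_i,l_i)$-step on fresh copies. Set $\tilde\rho:=A^{(0)}$. At most $\sum_{i\ge0}n_i=n$ copies are used. Applying (\ref{rec}) conditionally on the previous steps, we get
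\[
\E_\rho K(\rho\|\tilde\rho)\le\gamma^NK(\rho\|\tau)+\sum_{i<N}\gamma^i\Bigl[(1-\gamma)\Bigl(b+\frac v{p_i}\Bigr)+\frac{\log(1/\pi_j)}{\eta l_i}+\frac2n\Bigr].
\]
By (\ref{smooth}) and (\ref{hyp}), $K(\rho\|\tau)\le b+v/n+\log\Gamma$. After this substitution, the coefficient of $b$ is exactly one. For the other terms, we use
\[
\gamma^N=(1-\gamma)\sum_{i\ge N}\gamma^i,\qquad\sum_{i\ge0}\frac{\gamma^i}{n_i}=\frac1{(1-\theta)^2n},\qquad\gamma^N\le\theta^N\le\frac2{\theta n}.
\]
Since $n\ge(1-2\theta)n_i$ for all $i$, the coefficient of $v$ is at most
\[
\frac{1-\gamma}{1-2\theta}\sum_{i\ge0}\frac{\gamma^i}{n_i}=\frac{1+\theta}{(1-2\theta)(1-\theta)}\,\frac1n\le\frac{1+8\theta}{n}=\frac{1+\eps}n.
\]
Since $\eta=\theta^2/(2L)$, the remaining terms add up to at most
\[
\frac{2\log\Gamma}{\theta n}+\frac{6L\log(1/\pi_j)}{\theta^3n}+\frac3n.
\]
As $L\le2\log(2\Gamma n)$, this proves (\ref{oracle}). Bound (\ref{quantum}) is the case of the constant procedures $\hat\rho_{j,l}=S_j$, with $b=K(\rho\|S_j)$, $v=0$, $\eps=1$, $\pi_j=1/M$ and $\Gamma=M\wedge m$.
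\end{proof}

\begin{remark}
Condition (\ref{hyp}) also covers slower rates. For $0<\alpha\le1$, concavity gives $l^{-\alpha}\le(1-\alpha)n^{-\alpha}+\alpha n^{1-\alpha}/l$. Thus a risk bound $b+vl^{-\alpha}$ for one of the procedures yields (\ref{oracle}) with $vn^{-\alpha}$ in place of $v/n$. In both cases, the constant in the main term is preserved up to the factor $1+\eps$.
\end{remark}

\begin{remark}
Here is an example with incompatible measurements. Fix $M$ orthonormal bases of ${\mathbb C}^m$ and let $\rho_j$ be the diagonal part of $\rho$ in the $j$-th basis. Procedure $j$ measures every copy in this basis and applies Laplace's add-one rule. Its risk is at most $K(\rho\|\rho_j)+(m-1)/l$ \citep[by][Proposition 2.16]{FO}. Theorem \ref{main} gives
\[
\E_\rho K(\rho\|\tilde\rho)\le\min_jK(\rho\|\rho_j)+(1+\eps)\frac{m-1}n+\frac C{\eps^3}\frac{\log(eM)\log(2mn)}n.
\]
Dividing the copies among the procedures would instead multiply the term $(m-1)/n$ by $M$.
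\end{remark}

\begin{remark}
For the loss $\|S-\rho\|_2^2$, Theorem \ref{main} holds without the factor $\log(2\Gamma n)$. Take $\delta=0$, $\cD_\delta=\cS_m$, $\eta=\gamma/16$ and $Z(S)=I+\eta X$, where $X:=2(B-A)-(\|B\|_2^2-\|A\|_2^2)I$ and $B=B(S)$. Then
\[
\langle\rho,X\rangle=\|A-\rho\|_2^2-\|B-\rho\|_2^2=(1-\gamma)\bigl(\|A-\rho\|_2^2-\|S-\rho\|_2^2\bigr)+\gamma(1-\gamma)\|S-A\|_2^2.
\]
Since $\|X\|_\infty\le4(1-\gamma)\|S-A\|_2$, we have $Z(S)\succcurlyeq I/2$, and the last term in the display dominates $\eta\|X\|_\infty^2$. This replaces Lemma \ref{curv}. The rest of the proof is unchanged, with $2$ in place of $\log\Gamma$.
\end{remark}

\subsection{Oracle Inequalities for Convex Models}\label{convsec}

Applying Theorem \ref{main} to a net in a $k$-dimensional model gives a remainder of order $k\log^2n/n$ at best. For convex models, one logarithm can be removed by starting the telescoping sum at a positive time, so that the volume of the prior cancels. This adapts the localization of PAC-Bayesian bounds due to \citet{Cat07}. For recent results on mixtures of arbitrary classical densities, see \citet{CLMQZ}.

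\begin{theorem}\label{convex}
Let $\cC\subset\cS_m$ be a closed convex set of affine dimension $k\ge1$. For every $n\ge1$, there is an estimator $\tilde\rho$ based on $n$ copies and taking values in $\cC$ such that, for all $\rho\in\cS_m$,
\[
\E_\rho K(\rho\|\tilde\rho)\le\inf_{S\in\cC}K(\rho\|S)+C\,\frac{k\log(n+1)}n.
\]
\end{theorem}

\begin{proof}
Let $\tau$ be the centroid of $\cC$. By a classical theorem of Minkowski and Radon, $\tau-(S-\tau)/k\in\cC$ for every $S\in\cC$ \citep[see][Section 2.3]{Sch}. This matrix is therefore positive semi-definite, which means that $S\preccurlyeq(k+1)\tau$. Thus $\cC\subset\cD$ with $\Gamma=k+1$.

If $k\ge n$, take $\tilde\rho=\tau$. The bound then follows from (\ref{smooth}), because $\log(k+1)/k\le\log(n+1)/n$. Suppose now that $k<n$, so that $L\le3\log(n+1)$. As in Section \ref{methods}, we may assume that $\tau\succ0$.

The convex set $\cC':=(1-\delta)\cC+\delta\tau$ contains $\tau$ and is contained in $\cC\cap\cD_\delta$. Let $\mu$ be the normalized $k$-dimensional Lebesgue measure on $\cC'$. For $S_0\in\cC'$, the map $S\mapsto(S_0+S)/2$ sends $\cC'$ into itself and has Jacobian $2^{-k}$. Hence, for every measurable $g\ge0$,
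\begin{equation}\label{homot}
\int g\Bigl(\frac{S_0+S}2\Bigr)\mu(dS)\le2^k\int g\,d\mu.
\end{equation}
Let $S_*$ minimize $K(\rho\|\cdot)$ on $\cC'$, and put $\Delta(A):=K(\rho\|A)-K(\rho\|S_*)$.

Fix $A\in\cC'$ and $l\ge1$. Consider the step with $\gamma=1/2$, $p=0$, $F=\mu$ and $t$ drawn uniformly from $\{l,\dots,4l-1\}$. It uses fewer than $4l$ copies, and its output $A'$ lies in $\cC'$. Define
\[
f(S):=K(\rho\|A)-K(\rho\|S),\qquad\Lambda(y):=\log\int e^{yf}d\mu,\qquad\beta:=\eta l=\frac l{4L}.
\]
The function $f$ is concave, and $f(S_*)=\Delta(A)$. By Lemma \ref{incr},
\begin{equation}\label{c0}
3\beta\,\E_\rho f(A')\ge\Phi_{4l}-\Phi_l.
\end{equation}

To bound $\Phi_{4l}$ from below, let $\mu'$ be the probability measure with density $e^{2\beta f-\Lambda(2\beta)}$ with respect to $\mu$. Then $W_{4l}=\int e^{\Lambda(2\beta)-2\beta f(S)}Z(S)^{\otimes4l}\mu'(dS)$. Lemmas \ref{logfacts}(ii) and \ref{curv} give
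\begin{equation}\label{c1}
\Phi_{4l}\ge\Lambda(2\beta)+\int\bigl[4l\langle\rho,\log Z(S)\rangle-2\beta f(S)\bigr]\mu'(dS)\ge\Lambda(2\beta)-\frac{4\beta}n.
\end{equation}
To bound $\Phi_l$ from above, we use the scalar Jensen inequality, then $1+y\le e^y$, and then (\ref{homot}) with $S_0=A$:
\begin{equation}\label{c2}
\Phi_l\le\log\langle\rho^{\otimes l},W_l\rangle=\log\int\Bigl[1+\eta f\Bigl(\frac{A+S}2\Bigr)\Bigr]^l\mu(dS)\le\Lambda(\beta)+k\log2.
\end{equation}
Finally, (\ref{homot}) with $S_0=S_*$ and the concavity of $f$ give
\begin{equation}\label{c3}
\Lambda(2\beta)\ge\log\int e^{2\beta f((S_*+S)/2)}\mu(dS)-k\log2\ge\beta\Delta(A)+\Lambda(\beta)-k\log2.
\end{equation}
Combining (\ref{c0})--(\ref{c3}), we get $3\beta\,\E_\rho f(A')\ge\beta\Delta(A)-2k\log2-4\beta/n$. Since $\Delta(A')=\Delta(A)-f(A')$, it follows that
\begin{equation}\label{crec}
\E_\rho\Delta(A')\le\frac23\Delta(A)+\frac{2kL}l+\frac2n.
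\end{equation}

Let $n_i:=(5/6)^in/24$, and let $N\ge0$ be the smallest $i$ with $n_i<1$. Start at $\tau$ and perform the above step on fresh copies with $l=\lfloor n_i\rfloor\ge n_i/2$, for $i=N-1,\dots,0$. Call the result $\tilde\rho$. At most $4\sum_{i\ge0}n_i=n$ copies are used. We have $\Delta(\tau)\le\log(k+1)$ and $(2/3)^N\le(5/6)^N<24/n$. Thus (\ref{crec}) yields
\[
\E_\rho\Delta(\tilde\rho)\le\frac{24\log(k+1)}n+\frac{96kL}n\sum_{i\ge0}\Bigl(\frac45\Bigr)^i+\frac6n\lesssim\frac{k\log(n+1)}n.
\]
By (\ref{smooth}), $K(\rho\|S_*)\le\inf_{S\in\cC}K(\rho\|S)+1/n$, and the proof is complete.
\end{proof}

\subsection{Optimality Properties of the Aggregated Estimators}\label{optsec}

Following \citet{Tsy}, define the optimal rate of aggregation as
\[
{\mathcal R}_n(s,M,m):=\sup_{S_1,\dots,S_M\in\cS_m}\ \inf_{\hat\rho}\ \sup_\rho\Bigl[\E_\rho K(\rho\|\hat\rho)-\inf_{S\in\cC_s}K(\rho\|S)\Bigr].
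\]
Here $\hat\rho$ is based on $n$ copies, and $\rho$ ranges over the states for which the last infimum is finite. The next theorem shows that one estimator solves the model selection, sparse and convex problems at the same time.

\begin{theorem}\label{rates}
For every $n\ge1$ and every dictionary of $M\ge2$ matrices in $\cS_m$, there is an estimator $\tilde\rho$ based on $n$ copies such that, for all $\rho\in\cS_m$,
\begin{equation}\label{sparse}
\E_\rho K(\rho\|\tilde\rho)\le\min_{1\le s\le M}\biggl[\inf_{S\in\cC_s}K(\rho\|S)+C\,\frac{h(s,M)\log\bigl(2n(M\wedge m)\bigr)}n\biggr].
\end{equation}
Moreover, let $a\ge1$ and suppose that $h(s,M)\le m\wedge n$, $M\wedge m\le n^a$ and $s\le n^{1-1/a}$. Then
\begin{equation}\label{exact}
{\mathcal R}_n(s,M,m)\asymp_a\frac{s\log(2M/s)\,\log n}n.
\end{equation}
In this range, the optimal rate is $\log M\log n/n$ for model selection aggregation and $M\log n/n$ for convex aggregation.
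\end{theorem}

\begin{proof}
For a nonempty set $T\subset\{1,\dots,M\}$, let $\cC(T)$ be the convex hull of $\{S_i:i\in T\}$. Its dimension is less than $|T|$. Theorem \ref{convex}, applied for each sample size, gives a procedure with values in $\cC(T)$ that satisfies (\ref{hyp}) with $b=\inf_{S\in\cC(T)}K(\rho\|S)$ and $v=C|T|\log(n+1)$. If $\cC(T)$ is a point, we use the constant procedure. These procedures satisfy Assumption \ref{dom} with $\Gamma=M\wedge m$.

Apply Theorem \ref{main} with $\eps=1$ and $\pi_T:=2^{-|T|}\binom M{|T|}^{-1}$. For $|T|=s$, we have $\log(e/\pi_T)\le1+s\log(2eM/s)\lesssim h(s,M)$, which gives (\ref{sparse}).

Under the additional conditions, $n\ge h(s,M)\ge2$, $\log(2n(M\wedge m))\le(a+2)\log n$ and $\log(2n/s)\ge a^{-1}\log n$. Hence (\ref{exact}) follows from (\ref{sparse}) and Theorem \ref{lower}.
\end{proof}

We finish with general models, including the low rank model that motivated our question. For $\cM\subset\cS_m$, let $N(\cM,y)$ be the smallest number of operator norm balls of radius $y$, centered in $\cS_m$, that cover $\cM$. A low rank oracle typically has infinite loss, so the natural oracles are low rank states mixed with white noise of arbitrary strength.

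\begin{theorem}\label{lowrank}
Let $\cM_j\subset\cS_m$, $j\in J$, be a finite or countable family of nonempty sets, and let $\pi_j>0$ with $\sum_j\pi_j\le1$. There is an estimator $\tilde\rho$ based on $n$ copies such that, for all $\rho\in\cS_m$,
\begin{equation}\label{cover}
\E_\rho K(\rho\|\tilde\rho)\le\inf_{j\in J}\biggl[\inf_{S\in\cM_j}K(\rho\|S)+C\,\frac{\log(2mn)}n\,\log\frac{eN(\cM_j,1/(mn))}{\pi_j}\biggr].
\end{equation}
In particular, there is an estimator $\tilde\rho$ such that, for all $\rho\in\cS_m$,
\begin{equation}\label{rank}
\E_\rho K(\rho\|\tilde\rho)\le\inf_{S\in\cS_m,\ u\in[0,1]}\biggl[K\Bigl(\rho\,\Big\|\,(1-u)S+u\frac Im\Bigr)+C\,\frac{{\rm rank}(S)\,m\log^2(2mn)}n\biggr].
\end{equation}
\end{theorem}

\begin{proof}
Put $y:=1/(mn)$. For each center $S'$ of a minimal cover of $\cM_j$, include the density matrix $S'':=(S'+yI)/(1+1/n)$ in the dictionary, with weight $\pi_j/N(\cM_j,y)$. If $\|S-S'\|_\infty\le y$, then $S\preccurlyeq(1+1/n)S''$, so $K(\rho\|S'')\le K(\rho\|S)+1/n$ by (\ref{mono}). Theorem \ref{main} with $\Gamma=m$, $v=0$ and $\eps=1$ gives (\ref{cover}).

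To prove (\ref{rank}), let $\cM_r$ consist of the matrices $(1-u)S+uI/m$ with ${\rm rank}(S)\le r$, and let $\pi_r:=2^{-r}$. Write $S=VV^*$, where $V$ is an $m\times r$ matrix with $\|V\|_2=1$. The set of such $V$ has a $y/4$-net of cardinality at most $(1+8/y)^{2mr}$, and $\|VV^*-V'V'^*\|_\infty\le2\|V-V'\|_2$. Since $\|S-I/m\|_\infty\le1$, it is enough to combine this net with a $y/2$-net for $u$. Thus $\log N(\cM_r,y)\lesssim rm\log(2mn)$, and (\ref{rank}) follows from (\ref{cover}).
\end{proof}

\begin{remark}
Bound (\ref{rank}) is a counterpart, in relative entropy and for collective measurements, of the sharp low rank oracle inequality of \citet{KX}. Its remainder is optimal up to the logarithms, by the lower bound of \citet{Yuen} for estimation in fidelity. When $\rho$ has exactly low rank, the order ${\rm rank}(\rho)m/n$ was known up to logarithms \citep{FO}. What (\ref{rank}) adds is validity for every $\rho$ with leading constant one. No such remainder is possible for random Pauli observables, where the minimax rate for $r\ge2$ is at least of order $(rm/\sqrt n)\wedge1$ \citep{KX}.
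\end{remark}

\begin{remark}
Let $H_1,\dots,H_k\in{\mathbb H}_m$ have operator norms at most one. Consider the Gibbs states $S(\xi)\propto\exp(\sum_i\xi_iH_i)$, where $\xi\in[-\beta,\beta]^k$. If $\max_i|\xi_i-\xi_i'|\le1/(2kn)$, then $\|\log S(\xi)-\log S(\xi')\|_\infty\le1/n$. Applying (\ref{quantum}) to a grid gives, for all $\rho\in\cS_m$,
\[
\E_\rho K(\rho\|\tilde\rho)\le\inf_\xi K(\rho\|S(\xi))+C\,\frac{k\log(2+\beta kn)\log(2mn)}n.
\]
The number of copies needed is thus nearly linear in each of $k$, the number of qubits and the reciprocal of the excess risk. This holds at any temperature and without any locality assumption. The same excess risk was studied by \citet{CB}, whose gradient method outputs a single Gibbs state and requires a higher power of the reciprocal of the accuracy.
\end{remark}

\begin{remark}
Our upper bounds hold in expectation. The measurements (\ref{W}) are collective, and we make no claim about implementing them efficiently. When both $M$ and $m$ grow faster than every power of $n$, we do not know whether the factor $\log(2n(M\wedge m))$ in (\ref{quantum}) can be reduced to the factor $\log(2n)$ of Theorem \ref{lower}.
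\end{remark}

\end{document}
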